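\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Counting unresolved references: a short proof of Guha's threshold under exact equipartition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Two parties who share names for only a few entities can refer to the others by describing them. Guha stated that, in a random graph with $N$ nodes, $2\log N/M$ shared names is the threshold for resolving all but a bounded number of such references, where $M$ is the mutual information between the parties' views. We give a short, complete proof under the hypotheses that his argument uses: descriptions are drawn independently, and equipartition is exact. Both directions, with or without noise, follow from one identity for the effect of adding a node. If equipartition is only asymptotic, the necessity half still holds, but the sufficiency half is false. For independent arc labels with a fixed law, we give the quantity that must replace $M$.
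\end{abstract}

\section{Introduction}

A program that mentions a person or a product to another program often has no identifier that the other would recognize. It can instead say how the entity is related to entities that both know by name. Guha \cite{Guha} modelled this practice and asked how many names have to be common to the two sides. This paper gives a short proof of his answer and examines the hypotheses it needs.

\subsection{Problem Model}

The world is a random labelled graph with $N$ nodes, of which $K$ have shared names. The sender refers to any other node by listing its relations to those $K$ nodes. The receiver compares the list with his own view of the graph, which may differ from hers, and picks a node.

Write $K=G\log N/M$, where $M$ is the mutual information per relation between the views. The main theorem of \cite{Guha} says that, with high probability, the number of failed references is bounded when $G\ge2$ and unbounded when $G<2$. In that paper the descriptions are independent samples, and the asymptotic equipartition property (AEP) is used in an exact form: typical strings are equally likely, and other strings are disregarded.

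\subsection{Summary of Results}

All our results assume independent, identically distributed descriptions, decoded one at a time.

\begin{enumerate}
\item Under exact equipartition we prove the whole theorem, for identical and for different views, including the endpoint $G=2$. For $G<2$, every receiver fails on polynomially many nodes with high probability. The proof quotes only the inequalities of Markov and Chebyshev.

\item Under the ordinary AEP, the same count proves the half $G<2$. The half $G\ge2$ cannot be proved in that generality, because it is false for an Erd\H{o}s--R\'enyi graph with edge probability $1/10$.

\item For labelled Erd\H{o}s--R\'enyi graphs with a fixed label law, both halves hold once $M$ is replaced by an explicit $M^*\le M$. This supplement uses standard results from coding theory.
\end{enumerate}

\section{Outline of paper}

We describe the model, review earlier work and state the hypotheses. Section~\ref{sec:main} is the entire proof of the main theorem. Section~\ref{sec:beyond}, on which that proof does not depend, treats items 2 and 3.

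\section{Communication model}

\begin{enumerate}
\item The $n=N-K$ nodes without shared names are numbered $1,\dots,n$. The numbers are never transmitted.

\item Node $i$ has description $X_i$ in the sender's view and $Y_i$ in the receiver's. Each is a string of $K$ symbols from a finite alphabet, one for each shared node. A symbol may be an arc label or may stand for a connecting subgraph. We write $Y=(Y_1,\dots,Y_n)$.

\item A \emph{receiver} is a map $\phi$ from strings to $\{1,\dots,n\}$, chosen with knowledge of $Y$. The number of failed references is
\[
F=\#\{i:\phi(X_i)\ne i\}.
\]
By conditioning, our lower bounds also cover receivers who use coins or other information independent of the descriptions.
\end{enumerate}

\subsection{Simplifying Assumptions}

\begin{enumerate}
\item The shared nodes are fixed before the graph is drawn, and $K\le N/2$. (In \cite{Guha}, $K\ll N$.)
\item As in \cite{Guha}, the reference to node $i$ is the string $X_i$, and it is decoded without the descriptions sent for other nodes.
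\end{enumerate}

Logarithms are to base 2. ``With high probability'' means with probability tending to 1 as $N\to\infty$.

\subsection{Examples}\label{sec:examples}

\begin{enumerate}
\item Each arc is present with probability $1/2$ and the views agree. Descriptions are uniform on $2^K$ strings, and failures come from repeated strings. This is the birthday problem.

\item The sender's labels are uniform modulo 3, and the receiver sees each label with an independent fair bit added. Each $Y_i$ is compatible with $2^K$ of the sender's $3^K$ strings. Any two of these candidate sets intersect, because any two 2-element subsets of a 3-element set do. So they cannot be treated as the disjoint bins of a birthday problem.
\end{enumerate}

\section{Related Work}

The question has appeared under several names.

\begin{itemize}
\item {\bf Reference by description}: Guha \cite{Guha} quotes the expected number of birthday collisions. For different views he divides the sender's strings into $2^{KM}$ ``mapping sets'' and uses them as bins. Two steps are missing. A large expectation does not give a high-probability lower bound, and Example 2 shows that the candidate sets need not form a partition. Guha and Gupta \cite{GG} extend the model to ambiguous names. We know of no earlier complete proof of the theorem.

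\item {\bf Identifying sets in random graphs}: For identical views of a random graph with constant edge probability $\theta$, the number of nodes needed to distinguish all others is asymptotic to $-2\log N/\log(\theta^2+(1-\theta)^2)$ \cite{FMMRS,BMP}. It is therefore already known that collision entropy, and not Shannon entropy, governs that case. The lower bound in \cite{BMP} estimates pairs and triples of colliding nodes and applies Suen's inequality. Unlike ours, it allows the shared nodes to be chosen after seeing the graph.

\item {\bf Database alignment}: Cullina, Mittal and Kiyavash \cite{CMK} find the threshold for matching all rows of two databases jointly, which is a different decoding task. Their converse uses generating functions, Cram\'er's theorem and a second moment over pairs of transpositions. Shirani, Garg and Erkip \cite{SGE} obtain the threshold $\log N/M$ when a vanishing fraction of rows may be mismatched. Row-by-row decoding of Gaussian data is studied in \cite{DCK}.

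\item {\bf Channel coding}: The receiver's strings form a random code, and the sum of maxima used below is the standard expression for maximum likelihood success. The closest argument to ours is that of Barman and Fawzi \cite{BF}. They bound this sum from below by the birthday occupancy formula, for random and for greedy codes, and their greedy analysis has a recursion of the same shape as (\ref{eq:step}). The number $M^*/2$ is the rate at which Gallager's random coding exponent \cite{Gal65,Gal73} equals the rate. For concentration of the error probability of random codes, see \cite{TCFG}.
\end{itemize}

Revealing samples one at a time is the textbook approach to the birthday problem, and stopping a sum at a given level is the device behind Wald's identity. Our contribution is to notice that one exact recursion holds with and without noise, and that stopping it gives the high-probability bound. This removes the need for mapping sets, for an occupancy formula, and for any estimate of correlations between collisions.

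\section{Graph model}

We assume throughout that the pairs $(X_i,Y_i)$ are independent with a common law $p$, which may depend on $N$. This is the sampling with replacement of \cite{Guha}. Strings of probability zero are discarded.

Let $H$ be the entropy per symbol of the sender's description, and let $H_{S|R}$ be its conditional entropy per symbol given the receiver's. We distinguish two forms of equipartition.

\begin{itemize}
\item[(E)] \emph{Exact.} Whenever $p(x,y)>0$, we have $p(x)=2^{-KH}$ and $p(x|y)=2^{-KH_{S|R}}$. The entropies may depend on $N$.

\item[(A)] \emph{Asymptotic.} Here $H$ and $H_{S|R}$ are fixed limiting rates, $K\to\infty$, and in probability
\[
-\tfrac1K\log p(X_1)\to H,\qquad -\tfrac1K\log p(X_1|Y_1)\to H_{S|R}.
\]
\end{itemize}

The arguments of \cite{Guha} use (E), and both examples of Section~\ref{sec:examples} satisfy it. Jointly stationary ergodic rows satisfy (A), by the Shannon--McMillan theorem \cite{CT}, but need not satisfy (E).

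\section{Shared knowledge}

The mutual information per symbol is $M=H-H_{S|R}$, assumed positive. For identical views $M=H$. These are $M_D$ and $H_D$ in \cite{Guha}. We write
\[
K=G\log N/M,\qquad J=2^{KM}=N^G,
\]
where $G$ may vary with $N$ so that $K$ is an integer. Under (E), every $p(x|y)$ is either $0$ or $Jp(x)$.

\section{Minimum Sharing Required}\label{sec:main}

We add the nodes one at a time and track how many references are lost.

\subsection{Case 1: Identical views}

\begin{theorem}\label{thm:same}
Let the views be identical, assume (E), and let $K=G\log N/H$.
\begin{enumerate}
\item[(a)] If $G\ge2$, some receiver has $\E F\le\frac12N^{2-G}$. In particular, $\Pr(F\ge C)\le1/(2C)$ for every $C>0$.
\item[(b)] Fix $0<\gamma<\eta\le1$. If $G\le2-\eta$, every receiver has $F>N^\gamma$ with high probability.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:}
Let $\mu_k$ be $k$ minus the number of distinct strings among $Y_1,\dots,Y_k$. A receiver resolves at most one node per string, so $F\ge\mu_n$. Equality holds if he answers with the first matching node.

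The next string is uniform on $J$ values, of which $k-\mu_k$ have already appeared. Thus $\mu_0=0$ and, for $0\le k<n$,
\begin{equation}\label{eq:step}
0\le\mu_{k+1}-\mu_k\le1,\qquad
m_k:=\E[\mu_{k+1}-\mu_k\mid Y_1,\dots,Y_k]=\frac{k-\mu_k}{J}.
\end{equation}
Summing gives $\E\mu_n\le\binom n2/J\le\frac12N^{2-G}$. With Markov's inequality, this is (a).

For (b), let $1\le c\le n/8$. The steps taken while $\mu_k\le c$ add up to at most $c+1$. Take expectations, and note that $\mu_n\le c$ implies $\mu_k\le c$:
\begin{equation}\label{eq:stop}
2c\ \ge\ \sum_{k<n}\E\big[m_k\ind\{\mu_k\le c\}\big]\ \ge\ \E\Big[\ind\{\mu_n\le c\}\sum_{k<n}m_k\Big].
\end{equation}
When $\mu_n\le c$, we have $\sum_{k<n}(k-\mu_k)\ge\binom n2-nc\ge n^2/4$. Hence
\begin{equation}\label{eq:tail}
\Pr(\mu_n\le c)\le 8cJ/n^2.
\end{equation}
For $c=N^\gamma$ the right side is at most $32N^{\gamma-\eta}$, which tends to $0$. \qed

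\subsection{Case 2: Different views}

With noise, a node can be partly confusable with earlier nodes. Counting repeats fractionally gives (\ref{eq:step}) again.

\begin{theorem}\label{thm:main}
Assume (E), with possibly different views, and let $K=G\log N/M$. Then (a) and (b) of Theorem~\ref{thm:same} hold, and the maximum likelihood receiver achieves (a).
\end{theorem}

\noindent\textbf{Proof:}
Put
\[
q_i(x)=p(x|Y_i),\qquad h_k(x)=\max_{i\le k}q_i(x),\qquad \mu_k=k-\sum_xh_k(x),
\]
with $h_0=0$. Every receiver has
\[
\E[F\mid Y]=n-\sum_xq_{\phi(x)}(x)\ge\mu_n,
\]
with equality for maximum likelihood. Given $Y$, the failures are independent events, so the conditional variance of $F$ is at most its conditional mean. Chebyshev's inequality, applied when $\mu_n>c$, gives
\begin{equation}\label{eq:cheb}
\Pr(F\le c/2)\le\Pr(\mu_n\le c)+4/c.
\end{equation}
Since $a+b-\max(a,b)=\min(a,b)$,
\begin{equation}\label{eq:min}
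\mu_{k+1}-\mu_k=\sum_x\min\big(q_{k+1}(x),h_k(x)\big)\in[0,1].
\end{equation}

By (E), both arguments of the minimum lie in $\{0,Jp(x)\}$, so it equals $q_{k+1}(x)h_k(x)/(Jp(x))$. The factor $q_{k+1}(x)$ has mean $p(x)$ and is independent of $Y_1,\dots,Y_k$. Therefore $m_k=\sum_xh_k(x)/J=(k-\mu_k)/J$, which is (\ref{eq:step}).

The bound on $\E\mu_n$ and inequality (\ref{eq:tail}) used only (\ref{eq:step}). The first gives (a). The second, together with (\ref{eq:cheb}) for $c=2N^\gamma$, gives (b). \qed

\subsection{Discussion}

\begin{enumerate}
\item If $G$ exceeds 2 by a fixed amount, (a) gives $F=0$ with high probability. At $G=2$ the constant in ``all but a constant number'' must depend on the desired confidence, since in Example 1 the number of repeats then has the classical Poisson limit.

\item One may count a reference as failed whenever more than one node is compatible with it. This only increases $F$, so (b) stands. The strings compatible with $Y_j$ have total probability $1/J$, so the expected number of such failures is at most $n(n-1)/J$. Thus (a) loses only a factor of 2.

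\item Solving (\ref{eq:step}) gives $\E\mu_n=n-J\big(1-(1-1/J)^n\big)$. The birthday formula is therefore exact under (E), even in Example 2, where there are no bins and $J$ is not an integer.
\end{enumerate}

\section{Sharing without exact equipartition}\label{sec:beyond}

We keep the notation of the last proof. Relations (\ref{eq:stop}), (\ref{eq:cheb}) and (\ref{eq:min}) did not use (E), so they hold for every law $p$.

\subsection{Asymptotic equipartition}

\begin{theorem}\label{thm:aep}
Let $K=G\log N/M$. Under (A), statement (b) still holds. However, for every fixed $G_0\ge2$ there is a model with identical views, satisfying (A), in which every receiver fails on polynomially many nodes with high probability when $G\to G_0$.
\end{theorem}

\noindent\textbf{Proof:}
For (b), we truncate the likelihood ratio, a standard step in channel coding. Fix $\gamma<\eta'<\eta$ and put $J'=N^{2-\eta'}$. By (A),
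\[
\varepsilon:=\Pr\big(p(X_1|Y_1)>J'p(X_1)\big)\to0.
\]
Define the functions $\bar q_i=\min(q_i,J'p)$ and $t=\E\bar q_i/p$ of $x$. Then $0\le t\le1$ and $\sum_xp(1-t)\le\varepsilon$. The minimum in (\ref{eq:min}) is at least $\bar q_{k+1}\max_{i\le k}\bar q_i/(J'p)$, so
\[
J'm_k\ \ge\ \sum_x\max_{i\le k}\,t\bar q_i\ \ge\ k-\mu_k-Z,
\qquad Z=\sum_{i\le n}\sum_x(q_i-t\bar q_i)\ge0.
\]
Here $\E Z=n\sum_xp(1-t^2)\le2\varepsilon n$. Substituting in (\ref{eq:stop}) gives
\[
\Pr(\mu_n\le c)\le8cJ'/n^2+8\varepsilon.
\]
Take $c=2N^\gamma$ and apply (\ref{eq:cheb}).

For the counterexample, let each arc be present independently with probability $\theta$, and let a description list the arcs to the shared nodes. Then (A) holds by the law of large numbers, and $M$ is the binary entropy $H(\theta)$. A node has no arc to any shared node with probability
\[
(1-\theta)^K=N^{-G\beta},\qquad \beta=-\log(1-\theta)/H(\theta).
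\]
Since $\beta\to0$ as $\theta\to0$, we can choose $\theta$ with $G_0\beta<1$. The number of such nodes is binomial with mean $N^{1-G_0\beta+o(1)}$, so with high probability it is at least half its mean. They all have the same description, and at most one is resolved. \qed

\medskip
For instance, $\theta=1/10$ gives $\beta<1/3$, so $\lceil2\log N/H\rceil$ shared names leave more than $N^{1/3}$ references unresolved with high probability.

\subsection{Independent arc labels}

Let $p=P^{\otimes K}$, where $P$ is a fixed joint law of the sender's and receiver's labels with mutual information $M>0$. For a law $Q$ supported within the support of $P$, define the relative entropies
\[
D(Q)=D(Q\,\|\,P),\qquad S(Q)=D(Q\,\|\,Q_X\times P_Y)=I(Q)+D(Q_Y\|P_Y).
\]
Here subscripts denote marginals and $I(Q)$ is the mutual information of $Q$. Put
\[
M^*=\min_Q\big[D(Q)+\max(D(Q),S(Q))\big].
\]
The minimum is attained. Since $D$ vanishes only at $P$ and $S(P)=M$, we have $0<M^*\le M$. For identical views $S\ge D$, and minimizing $D+S$ gives the collision entropy $M^*=-\log\sum_aP_X(a)^2$.

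We use the minimax theorem and two standard facts.
\begin{itemize}
\item \emph{Types} \cite[Ch.~11]{CT}. If $Q$ is the empirical law of some string of length $K$ over a fixed alphabet, there are $2^{KH(Q)+O(\log K)}$ such strings. Their total probability under a product law $R^{\otimes K}$ is $2^{-KD(Q\|R)+O(\log K)}$.

\item \emph{Gallager's bound} \cite{Gal65}. For $n$ independent pairs with law $p$ and any $0\le\rho\le1$, maximum likelihood fails on a given node with probability at most $n^\rho\sum_x\big(\sum_yp(y)\,p(x|y)^{1/(1+\rho)}\big)^{1+\rho}$.
\end{itemize}

\begin{theorem}\label{thm:iid}
In this model, let $K=G\log N/M^*\to\infty$.
\begin{enumerate}
\item[(a)] If $G\ge2$, the maximum likelihood receiver has $\E F\le N^{1-G/2}\le1$.
\item[(b)] Fix $0<2\gamma<\eta\le1$. If $G\le2-\eta$, every receiver has $F>N^\gamma$ with high probability.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:}
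(a) We have $M^*/2=\min_Q\max_{0\le\lambda\le1/2}[(1-\lambda)D(Q)+\lambda S(Q)]$. The bracket is continuous, convex in $Q$ and affine in $\lambda$. By the minimax theorem, a single $\lambda$ makes it at least $M^*/2$ for all $Q$. Set $\rho=\lambda/(1-\lambda)$ and
\[
u(a,b)=P(a,b)^{1-\lambda}P_Y(b)^\lambda,\qquad v(a)=\sum_bu(a,b),\qquad W=\sum_av(a)^{1+\rho}.
\]
The law $Q=uv^\rho/W$ has $Q_X=v^{1+\rho}/W$. For this $Q$ the bracket equals
\[
\E_Q\log\frac{Q}{uQ_X^\lambda}=-\frac{\log W}{1+\rho}.
\]
Hence $W\le2^{-(1+\rho)M^*/2}$, and Gallager's bound gives
\[
\E F\le n^{1+\rho}W^K\le N^{(1+\rho)(1-G/2)}\le N^{1-G/2}.
\]

(b) We find an exactly equipartitioned model inside the given one. Choose empirical laws $Q$ of length $K$, supported within the support of $P$, that converge to a minimizer. Let $T$ be the set of pairs of strings with joint empirical law $Q$, and let $T_X,T_Y$ be its projections. By symmetry under permutations of the coordinates, the uniform law $p'$ on $T$ satisfies (E), with $J'=|T_X||T_Y|/|T|$ in place of $J$.

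Put $\alpha=np(T)$ and $\nu=np(T_Y)\ge\alpha$. The same symmetry gives
\[
p(x|y)\ge(\alpha/\nu)\,p'(x|y)\qquad\text{for }y\in T_Y.
\]
We have $2D(Q)\le M^*+o(1)$ and $D(Q)+S(Q)\le M^*+o(1)$. The estimates for types therefore give
\begin{align*}
\alpha&=N^{1+o(1)}2^{-KD(Q)}\ge N^{\eta/2-o(1)},\\
\alpha\nu/J'&=N^{2+o(1)}2^{-K(D(Q)+S(Q))}\ge N^{\eta-o(1)}.
\end{align*}

The number $n'$ of nodes with $Y_i\in T_Y$ is binomial with mean $\nu\to\infty$, so $n'\ge\nu/2$ with high probability. Condition on which nodes these are. Their strings $Y_i$ are then independent and uniform on $T_Y$. Let $\mu'$ be their fractional count of repeats under $p'$, defined as in the proof of Theorem~\ref{thm:main}.

A sum of nonnegative numbers minus their maximum is nondecreasing in each number, so $\mu_n\ge(\alpha/\nu)\mu'$. Take $c=2N^\gamma$. For large $N$ we have $1\le c\nu/\alpha\le n'/8$, and (\ref{eq:tail}) gives
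\[
\Pr(\mu'\le c\nu/\alpha)\le\frac{32cJ'}{\alpha\nu}\to0.
\]
Thus $\mu_n>c$ with high probability, and (\ref{eq:cheb}) completes the proof. \qed

\end{document}
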